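\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,cite,booktabs,tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtcolorbox{shade}{colframe=white,colback=black!5!white}
\newcommand{\x}{\bm{x}}
\newcommand{\va}{\bm{\alpha}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\hP}{h_{\mathrm{P}}}
\newcommand{\hD}{h_{\mathrm{D}}}
\newcommand{\Fv}{F_{\mathrm{van}}}
\newcommand{\tF}{\widetilde{F}}
\newcommand{\ta}{\widetilde{\alpha}}
\newcommand{\tn}{\widetilde{n}}
\newcommand{\Rmx}{R_{\mathrm{mx}}}
\newcommand{\done}{\hfill\ensuremath{\square}}

\begin{document}
\title{A Short Primal Proof of Linear Convergence\\ for Mixup Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mixup augmentation produces intermediate class labels, and with them a dual objective that contains infimal convolutions.
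Obi, Saito, Sasaki and Kato designed a variant of stochastic dual coordinate ascent that only approximates these terms, and their main theorem says that it still converges linearly.
We give a short, self-contained proof of that theorem for the same algorithm, with the same constants and any feasible starting point.
The proof keeps one straight line below each loss, which yields a lower bound on the risk.
An iteration averages one line with a tangent and lifts the result.
Completing a square then gives the exact increase of the lower bound, in a factored form from which the theorem is read off.
No property of the convex conjugate is used beyond its definition.
Their second theorem, on the decomposition algorithm, follows as a special case.
\end{abstract}

\section{Introduction}
Kernel classifiers are often trained by stochastic dual coordinate ascent (SDCA)~\cite{sdca}, which needs no learning rate and converges linearly for smooth losses.
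Its usual step size involves the convex conjugate of the loss.
After \emph{mixup} augmentation~\cite{mixup}, this conjugate generally has no closed form.

Obi et al.~\cite{obi} replace the conjugate by a cheap estimate and clip the resulting step size.
Their main theorem \cite[Theorem~1]{obi} states that the expected primal error is at most $\epsilon$ after
\[
(n+C)\log\frac{(n+C)\,\hD^{(0)}}{\epsilon}
\]
iterations. Here $n$ is the number of examples, $C$ is a condition number and $\hD^{(0)}$ is the initial dual error.
Their proof has two layers: the dual analysis of SDCA, and a comparison of the approximate step with the steps covered by that analysis.

We prove the theorem in one pass.
Instead of the dual objective, we follow a lower bound on the risk that is built from straight lines.
Its change can be computed exactly for every step size, so no comparison of steps is needed.
The proof uses one elementary lemma and quotes no result on SDCA or duality.

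Section~\ref{s:related} credits the ideas we borrow.
Sections~\ref{s:primal} and~\ref{s:dual} set up the problem.
Sections~\ref{s:approx} and~\ref{s:decomp} treat the two algorithms of~\cite{obi}, and Section~\ref{s:compare} compares the old and new arguments.
The proofs are in the appendices.

\section{Related Work}
\label{s:related}
Mochida et al.~\cite{mochida} solved the mixup dual for the hinge loss, and \cite{obi} addressed smooth losses.
The underlying dual analysis is due to Shalev-Shwartz and Zhang~\cite{sdca,proxsdca}, and so is the recursion that closes our proof.
The most compact self-contained account of that analysis known to us is by Fareed and Lodhi~\cite{note}, who treat exact coordinate maximization.
The dual-free analysis of Shalev-Shwartz~\cite{dualfree} assumes a constant step size.
Neither of these two covers the adaptive approximate step of~\cite{obi}.

The closest method of proof is that of MISO~\cite{miso} and MISO-Prox~\cite{catalyst}, relatives of Nesterov's estimate sequences~\cite{nesterov}.
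From them we take the idea of storing a lower model for each example and averaging it with a tangent model.
MISO-Prox uses a constant step, and its guarantee \cite[Theorem~4.1]{catalyst} has $\max\{2n,4+4C\}$ in place of $n+C$.

To obtain $n+C$, we lift each averaged line.
That this is allowed (Lemma~\ref{lem:lift}) is not a new fact.
It is the primal form of the classical duality between smoothness and strong convexity, and we prove it by the classical two-point argument; see~\cite{zalinescu}.
Florea and Nesterov~\cite{florea} also raise affine lower bounds by means of smoothness.
Our contribution is to run lifted lines alongside the iterates of~\cite{obi} and to settle the approximate step by two identities, \eqref{eq:sign} and~\eqref{eq:gain}.

\section{Primal problem}
\label{s:primal}
The augmented data are $(\x_i,y_i)\in\bR^d\times[-1,1]$ for $i\in[n]$.
The base loss $\phi_0:\bR\to\bR$ is convex and $1/\gamma$-smooth, meaning that its derivative is $1/\gamma$-Lipschitz.
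(In~\cite{obi}, convexity is implicit and $\gamma$ is written $\gamma_{\mathrm{sm}}$.)
The mixup losses
\[
\phi_i(w):=\frac{1+y_i}{2}\phi_0(w)+\frac{1-y_i}{2}\phi_0(-w)
\]
inherit both properties. Thus, for all $w,h\in\bR$,
\begin{equation}\label{eq:smooth}
0\le\phi_i(w+h)-\phi_i(w)-\phi_i'(w)h\le\frac{h^2}{2\gamma}.
\end{equation}
The main proof uses nothing else about the losses.

Let $\kappa$ be a positive definite kernel and put $k_i:=\kappa(\x_i,\cdot)$, so that $f(\x_i)=\langle f,k_i\rangle$ in its reproducing kernel Hilbert space.
For $\lambda>0$, the objective is
\[
R[f]:=\frac{\lambda}{2}\|f\|^2+\frac1n\sum_{j=1}^n\phi_j(f(\x_j)).
\]
We write $R_\star:=\inf R$ and $\Rmx:=\max_i\|k_i\|$.
The condition number above is $C=\Rmx^2/(\lambda\gamma)$.

\section{Dual problem and its challenge}
\label{s:dual}
Let $\phi_j^*(a):=\sup_w(aw-\phi_j(w))$. For $\va\in\bR^n$, define
\begin{align*}
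f_{\va}&:=\frac{1}{\lambda n}\sum_{j=1}^n\alpha_jk_j,\\
D_0(\va)&:=-\frac{\lambda}{2}\|f_{\va}\|^2-\frac1n\sum_{j=1}^n\phi_j^*(-\alpha_j),
\end{align*}
and put $D_\star:=\sup D_0$.
The algorithms start from any feasible $\va^{(0)}$, that is, one with $D_0(\va^{(0)})$ finite.
They produce vectors $\va^{(t)}$ and predictors $f^{(t)}:=f_{\va^{(t)}}$.
The errors of interest are
\[
\hP^{(t)}:=R[f^{(t)}]-R_\star,\qquad
\hD^{(0)}:=D_\star-D_0(\va^{(0)}).
\]

Given $\va=\va^{(t)}$, an iteration draws $i\in[n]$ uniformly and independently of the past, and computes
\begin{align*}
z&:=f^{(t)}(\x_i), & q&:=-\phi_i'(z)-\alpha_i,\\
Q&:=\frac{\gamma q^2}{2}, & s&:=\frac{\lambda n\gamma}{\|k_i\|^2+\lambda n\gamma}\in(0,1].
\end{align*}
It then replaces $\alpha_i$ by $\alpha_i+\eta q$ for a step size $\eta$.
If $q=0$, the step size has no effect and we set $\eta:=s$.
Otherwise, vanilla SDCA takes
\begin{equation}\label{eq:van}
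\begin{aligned}
\eta_{\mathrm{van}}&:=\min\Big\{1,\ s\,\frac{\Fv+Q}{2Q}\Big\},\\
\Fv&:=\phi_i(z)+\alpha_iz+\phi_i^*(-\alpha_i).
\end{aligned}
\end{equation}
For $|y_i|<1$, the last term is an infimal convolution and is costly to evaluate.

\section{Approximation approach}
\label{s:approx}
The approximation algorithm of~\cite{obi} works with a surrogate $\tF$.
If $|y_i|=1$, it sets $\tF:=\Fv$.
Otherwise it picks a point $\zeta\in\bR$, puts $\ta:=-\phi_i'(\zeta)$, and sets
\begin{equation}\label{eq:tF}
\tF:=\phi_i(z)+\alpha_iz-\ta\zeta-\phi_i(\zeta).
\end{equation}
Algorithm~2 of~\cite{obi} and its grid implementation select $\zeta$ so that either $\zeta\le0$ and $\ta\le\alpha_i$, or $\zeta\ge0$ and $\ta\ge\alpha_i$.
We allow any selection rule with
\begin{equation}\label{eq:zeta}
(\ta-\alpha_i)\zeta\ge0.
\end{equation}
The point $\zeta=0$ always qualifies, and can serve when the grid has no suitable point.
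The step size is
\begin{equation}\label{eq:eta}
\eta:=\min\Big\{1,\ s\max\Big\{1,\frac{\tF+Q}{2Q}\Big\}\Big\}\in[s,1].
\end{equation}

For the analysis, we accompany $\va$ by lines
\[
\ell_j(w)=b_j-\alpha_jw\quad\text{with}\quad \ell_j\le\phi_j\text{ on }\bR.
\]
Replacing each loss in $R$ by its line and completing the square gives, for every predictor $g$,
\begin{equation}\label{eq:model}
\frac{\lambda}{2}\|g\|^2+\frac1n\sum_{j=1}^n\ell_j(g(\x_j))
=m+\frac{\lambda}{2}\|g-f_{\va}\|^2,
\end{equation}
where $m:=\frac1n\sum_jb_j-\frac{\lambda}{2}\|f_{\va}\|^2$.
The left side is at most $R[g]$, so $m\le R_\star$.
The condition $\ell_j\le\phi_j$ means $b_j\le-\phi_j^*(-\alpha_j)$, so for each feasible $\va$ the highest lines give $m=D_0(\va)$.
Hence, for any choice of lines,
\begin{equation}\label{eq:order}
m\le D_\star\le R_\star.
\end{equation}
The next lemma tells us how to update a line.

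\begin{shade}
\begin{lemma}\label{lem:lift}
Let $\phi$ satisfy \eqref{eq:smooth}, and let $\ell,\tau\le\phi$ be lines with slope difference $\ell'-\tau'=q$.
Put $Q=\gamma q^2/2$. Then, for every $\eta\in[0,1]$,
\[
(1-\eta)\ell+\eta\tau+\eta(1-\eta)Q\le\phi.
\]
\end{lemma}
\end{shade}

Let $\tau$ be the tangent to $\phi_i$ at $z$.
Then $\tau\le\phi_i$ by \eqref{eq:smooth}, and $\ell_i'-\tau'=q$.
When the algorithm changes $\alpha_i$, we replace $\ell_i$ by
\begin{equation}\label{eq:update}
\ell_i^+:=(1-\eta)\ell_i+\eta\tau+\eta(1-\eta)Q.
\end{equation}
This line lies below $\phi_i$ and has the required slope $-(\alpha_i+\eta q)$.
Following $m$ under this update proves the main theorem.

\begin{shade}
\begin{theorem}[cf.\ {\cite[Theorem~1]{obi}}]\label{thm:approx}
Let $\phi_1,\dots,\phi_n$ be any losses satisfying \eqref{eq:smooth}.
Suppose each iteration uses \eqref{eq:eta}, either with $\tF=\Fv$ or with \eqref{eq:tF} and \eqref{eq:zeta}.
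Put
\[
\beta^{-1}:=n+\frac{\Rmx^2}{\lambda\gamma}.
\]
Then $\bE[\hP^{(t)}]\le\beta^{-1}(1-\beta)^{t+1}\hD^{(0)}$ for all $t\ge0$.
In particular, for any $\epsilon_{\mathrm{P}}>0$, we have $\bE[\hP^{(t)}]\le\epsilon_{\mathrm{P}}$ whenever
\begin{equation}\label{eq:iters}
t\ge\frac1\beta\log\frac{\hD^{(0)}}{\beta\epsilon_{\mathrm{P}}}.
\end{equation}
\end{theorem}
\end{shade}

The vanilla rule \eqref{eq:van} is the case $\tF=\Fv$ of \eqref{eq:eta}, as shown in Appendix~\ref{a:decomp}.
The theorem therefore also covers the listing of Algorithm~3 in~\cite{obi}, which prints $\eta_{\mathrm{van}}$ where the accompanying text and proof use~\eqref{eq:eta}.

\section{Decomposition approach}
\label{s:decomp}
The second algorithm of~\cite{obi} splits each mixup loss into its two terms.
For $i\in[n]$, put $\sigma_i:=1$, $\sigma_{i+n}:=-1$ and $(\x_{i+n},y_{i+n}):=(\x_i,-y_i)$.
Let $\mathcal{I}:=\{j\in[2n]:y_j>-1\}$ and $\tn:=|\mathcal{I}|$.
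The algorithm is vanilla SDCA, with smoothness parameter $\gamma/2$, for the objective
\begin{equation}\label{eq:split}
\frac{\lambda}{2}\|f\|^2+\frac1{\tn}\sum_{j\in\mathcal{I}}\psi_j(f(\x_j)),
\end{equation}
where $\psi_j(w):=\rho\,(1+y_j)\phi_0(\sigma_jw)$.
We have moved the signs $\sigma_j$ from the features into the losses, which only changes the signs of the dual variables.

The objective \eqref{eq:split} equals $R$ for $\rho=\tn/(2n)$.
The formula printed in~\cite{obi} has $\rho=1$, which agrees with this value only when $\tn=2n$.
The following statement covers both.

\begin{shade}
\begin{theorem}[cf.\ {\cite[Theorem~2]{obi}}]\label{thm:decomp}
Let $0<\rho\le1$, and measure the errors with respect to \eqref{eq:split} and its dual.
The decomposition algorithm satisfies $\bE[\hP^{(t)}]\le\epsilon_{\mathrm{P}}$ whenever \eqref{eq:iters} holds with
\[
\beta^{-1}=2n+\frac{2\Rmx^2}{\lambda\gamma}.
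\]
\end{theorem}
\end{shade}

\section{Comparison of the proofs}
\label{s:compare}
The proof in~\cite{obi} rests on two facts stated there without proof: a parabolic lower bound on the dual increment, and the inequality $\tF\le\Fv$.
Table~\ref{tab:compare} lists what a complete version of that proof needs, even when its SDCA part follows the short account in~\cite{note}.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs of Theorem~\ref{thm:approx}.}
\label{tab:compare}
\begin{tabular}{@{}p{0.58\columnwidth}p{0.36\columnwidth}@{}}
\toprule
Dual proof & Present proof\\
\midrule
Strong convexity of $\phi_i^*$ and equality in the Fenchel--Young inequality & Lemma~\ref{lem:lift}\\
\addlinespace
Expansion of the dual increment and a separate identity for the duality gap & The square \eqref{eq:model}\\
\addlinespace
Identification of $\phi_i^*(-\ta)$ in $\tF$ and monotonicity of $\phi_i^*$ on each side of its minimizer & The identity \eqref{eq:sign}\\
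\addlinespace
Unimodality of the parabola and ordering of its vertex, the estimated vertex and $s$ & The factorization \eqref{eq:gain}\\
\bottomrule
\end{tabular}
\end{table}

The first row expresses the same curvature information in two ways, and both proofs close with the same recursion.
The savings lie in the other three rows, each of which becomes one line of algebra.

The lift in \eqref{eq:update} is what lets a primal argument reach the full constant.
Suppose the gap $\phi_i(z)-\ell_i(z)$ equals $Q$, as it does for the highest line below a parabola of curvature $1/\gamma$.
By \eqref{eq:gain}, the step $\eta=s$ raises $m$ by $sQ/n$.
With plain averaging it would raise $m$ by only $s^2Q/n$.

\section{Conclusions}
Both convergence theorems of Obi et al.\ follow from keeping a lifted line below each loss.
The argument needs neither monotonicity of the loss nor differentiability of its conjugate.
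It also shows that the grid search matters to the guarantee only through the sign condition~\eqref{eq:zeta}.

The update \eqref{eq:update} takes constant time and involves no conjugate, so the lines could also be stored by the algorithm itself.
Whether their gaps give better step sizes in practice than the grid search is a question for experiments.

\begin{thebibliography}{99}
\bibitem{sdca}
S.~Shalev-Shwartz and T.~Zhang, ``Stochastic dual coordinate ascent methods for regularized loss minimization,'' \emph{J. Mach. Learn. Res.}, vol.~14, pp.~567--599, 2013.

\bibitem{mixup}
H.~Zhang, M.~Cisse, Y.~N. Dauphin, and D.~Lopez-Paz, ``mixup: Beyond empirical risk minimization,'' in \emph{ICLR}, 2018.

\bibitem{obi}
G.~Obi, A.~Saito, Y.~Sasaki, and T.~Kato, ``Linearly convergent mixup learning,'' arXiv preprint, Jan. 2025.

\bibitem{mochida}
R.~Mochida, M.~Nakajima, H.~Ono, T.~Ando, and T.~Kato, ``Mixup SVM learning for compound toxicity prediction using human pluripotent stem cells,'' \emph{IEICE Trans. Inf. Syst.}, vol.~E107-D, no.~12, pp.~1542--1545, 2024.

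\bibitem{proxsdca}
S.~Shalev-Shwartz and T.~Zhang, ``Accelerated proximal stochastic dual coordinate ascent for regularized loss minimization,'' arXiv:1309.2375, 2013.

\bibitem{note}
K.~Fareed and A.~Lodhi, ``Variance reduction note 8: The convergence of SDCA,'' arXiv:2612.09836, 2026.

\bibitem{dualfree}
S.~Shalev-Shwartz, ``SDCA without duality,'' arXiv:1502.06177, 2015.

\bibitem{miso}
J.~Mairal, ``Incremental majorization-minimization optimization with application to large-scale machine learning,'' \emph{SIAM J. Optim.}, vol.~25, no.~2, pp.~829--855, 2015.

\bibitem{catalyst}
H.~Lin, J.~Mairal, and Z.~Harchaoui, ``A universal catalyst for first-order optimization,'' in \emph{Advances in Neural Information Processing Systems}, vol.~28, 2015, arXiv:1506.02186.

\bibitem{nesterov}
Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Springer, 2004.

\bibitem{zalinescu}
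C.~Z\u{a}linescu, \emph{Convex Analysis in General Vector Spaces}. World Scientific, 2002.

\bibitem{florea}
M.~I. Florea and Y.~Nesterov, ``An optimal lower bound for smooth convex functions,'' arXiv:2404.18889, 2024.
\end{thebibliography}

\appendices

\section{Proof for Lemma~\ref{lem:lift}}
Fix $w$, and put $u:=w+\eta\gamma q$ and $v:=w-(1-\eta)\gamma q$.
Average the upper bounds \eqref{eq:smooth} for $\phi(u)$ and $\phi(v)$, both expanded at $w$, with weights $1-\eta$ and $\eta$.
The first-order terms cancel, leaving
\begin{align*}
&\phi(w)+\eta(1-\eta)Q\\
&\quad\ge(1-\eta)\phi(u)+\eta\phi(v)\ge(1-\eta)\ell(u)+\eta\tau(v)\\
&\quad=(1-\eta)\ell(w)+\eta\tau(w)+2\eta(1-\eta)Q.\tag*{$\square$}
\end{align*}

\section{Proof for Theorem~\ref{thm:approx}}
Start from the highest lines and update them by \eqref{eq:update}.
Let $m_t$ be the value of $m$ after $t$ iterations, so that $m_0=D_0(\va^{(0)})$.
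At time $t$, before $i$ is drawn, define the gaps
\[
F_j:=(\phi_j-\ell_j)(f^{(t)}(\x_j))\ge0.
\]

First, $\tF\le F_i$.
For $\tF=\Fv$, this is the inequality $b_i\le-\phi_i^*(-\alpha_i)$.
For \eqref{eq:tF}, it follows from \eqref{eq:zeta}, because
\begin{equation}\label{eq:sign}
F_i-\tF=(\phi_i-\ell_i)(\zeta)+(\ta-\alpha_i)\zeta\ge0.
\end{equation}

Next, evaluate \eqref{eq:model} at $g=f^{(t)}$ before and after the update.
Only $\ell_i$ changes, and its value at $z$ rises by $\eta F_i+\eta(1-\eta)Q$.
The predictor moves by $\eta qk_i/(\lambda n)$, so $\frac{\lambda n}{2}\|f^{(t+1)}-f^{(t)}\|^2=(1/s-1)\eta^2Q$.
Subtracting the two evaluations gives
\begin{equation}\label{eq:gain}
\begin{aligned}
&n(m_{t+1}-m_t)\\
&\quad=\eta F_i+\eta(1-\eta)Q-(1/s-1)\eta^2Q\\
&\quad=sF_i+(\eta-s)(F_i-\eta Q/s).
\end{aligned}
\end{equation}
The last product is nonnegative.
It vanishes if $\eta=s$.
If $\eta>s$, then \eqref{eq:eta} forces $\tF>Q$ and $\eta Q/s\le(\tF+Q)/2\le F_i$.
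Since $s/n\ge\beta$, we obtain $m_{t+1}-m_t\ge\beta F_i$.

By \eqref{eq:model} at $g=f^{(t)}$, the mean of $F_1,\dots,F_n$ is $R[f^{(t)}]-m_t$.
By \eqref{eq:order}, this is at least $\hP^{(t)}+e_t$, where $e_t:=D_\star-m_t\ge0$ and $e_0=\hD^{(0)}$.
Taking expectations yields
\[
\bE[e_{t+1}]+\beta\,\bE[\hP^{(t)}]\le(1-\beta)\bE[e_t]\le(1-\beta)^{t+1}e_0,
\]
where the second inequality follows from the first by induction, as $\hP^{(t)}\ge0$.
Dropping $\bE[e_{t+1}]$ proves the bound, and $1-\beta\le\exp(-\beta)$ gives the count \eqref{eq:iters}.
\done

\section{Proof for Theorem~\ref{thm:decomp}}
\label{a:decomp}
For any loss satisfying \eqref{eq:smooth}, taking $w=z+\gamma q$ in the supremum that defines $\phi_i^*(-\alpha_i)$ gives
\[
\Fv\ge\phi_i(z)-\phi_i(z+\gamma q)-\alpha_i\gamma q\ge\gamma q^2-Q=Q.
\]
Thus \eqref{eq:van} coincides with \eqref{eq:eta} for $\tF=\Fv$, and Theorem~\ref{thm:approx} applies to vanilla SDCA.

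Since $0<\rho(1+y_j)\le2$, the $\tn$ losses $\psi_j$ satisfy \eqref{eq:smooth} with $\gamma/2$ in place of $\gamma$.
Put $\beta_1^{-1}:=\tn+2\Rmx^2/(\lambda\gamma)$.
Then $\beta_1\ge\beta$ because $\tn\le2n$, and Theorem~\ref{thm:approx} gives
\[
\bE[\hP^{(t)}]\le\frac{\exp(-\beta_1t)}{\beta_1}\hD^{(0)}\le\frac{\exp(-\beta t)}{\beta}\hD^{(0)}.
\]
Under \eqref{eq:iters}, the right side is at most $\epsilon_{\mathrm{P}}$.
\done

\end{document}
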